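# The Price of a Single Positive Label: Minimax Rates for Single-Positive Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training instance comes with just one of its relevant labels. Liu et al. (2023) proposed to study this problem under the condition that every relevant label is reported with probability at least $\tau$. In this paper, the minimax risk of their model is determined up to absolute constants. With $c\ge 1/\tau$ labels, Natarajan dimension $d$ and $n$ examples, the optimal number of wrong labels per instance is of order
$$\frac{d\log\log(16c\tau)}{\tau^2 n}+\frac{d\log(en/d)}{\tau n},$$
capped at $1/\tau$. The cost relative to full annotation is also determined. For large $c$, predicting the whole label set with error $\epsilon$ takes at most $O(\tau^{-2}\log\log c+\tau^{-1}\log(1/\epsilon))$ times as many examples as under full annotation. This holds for every class of dimension at least two, and some classes need this factor even with at most four labels per instance. The rate is attained by a pseudo-label method named SPLICE, i.e., Single-Positive Learning by Iterated Candidate Elimination. Empirical risk minimization on pseudo-labels cannot attain it, however they are generated.

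## 1. Introduction

Multi-label learning (MLL) asks for the set of all labels relevant to an instance. Listing that set is expensive when the vocabulary is large. Single-positive multi-label learning (SPMLL) therefore records one relevant label per instance and nothing else (Cole et al., 2021). Many SPMLL methods fill in the other entries with pseudo-labels, and they often come close to fully supervised accuracy (Xu et al., 2022; Zhou et al., 2022).

Liu et al. (2023) gave this practice a distribution-free model. The target lies in a class of Natarajan dimension $d$, and each relevant label is reported with probability at least $\tau$. They state a sufficient sample size and give no lower bound. This leaves open the question that motivates SPMLL: *how many more examples are needed when each one carries a single label?*

We answer this question. The contributions are as follows.

- **Minimax rate.** We determine the minimax Hamming risk up to absolute constants, jointly in $d,c,\tau$ and $n$ (Theorem 4.1). The term $c\log c$ in the bound of Liu et al. becomes $k\log\log(16c/k)$, where $k=\min\{c,\lfloor1/\tau\rfloor\}$, and this is optimal.
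- **Price of a single label.** We determine the largest ratio between the single-positive and fully supervised sample complexities of the same class (Corollary 4.3). It grows like $\log\log c$ even at $\tau=1/2$. It is quadratic in $1/\tau$, although a relevant label appears after $1/\tau$ annotations on average.
- **Optimal pseudo-labeling.** The rate is attained by SPLICE, which repeatedly shrinks lists of candidate label sets, using the annotations that contradict its current pseudo-labels (Theorem 5.1). A learner that outputs a member of the class must pay $\log c$ in place of $\log\log c$ (Proposition 4.4).

The results are statistical. SPLICE is given $\tau$ and is not computationally efficient.

## 2. Related Work

With full annotation, predicting the whole label set is a multiclass problem. Its learnability is characterized by the DS dimension (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022), which also gives its optimal sample complexity (Pabbaraju, 2026). The hard classes in Theorem 4.2 are easy under full annotation, so their difficulty comes from the missing labels.

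For SPMLL, the closest work is Liu et al. (2023), discussed in Section 3.2. Xu et al. (2022) bound the error of a reweighted risk estimator by a sum of $c$ Rademacher complexities. Cohen et al. (2025b) consider an annotator who chooses uniformly. They obtain small precision and recall losses from $O(\log(|\mathcal H|/\delta)/\epsilon)$ examples for finite classes, and leave infinite classes open. For binary positive-unlabeled learning with known propensities at least $\tau$, Coudray et al. (2022) determine the rate $d/(\tau n)$ up to a logarithm. Hanneke et al. (2026) allow an arbitrary annotator but require only one correct label at test time. None of these results gives the optimal dependence on $c$ and $\tau$ in the present model.

Our proofs use several earlier ideas. Reducing the label space to short menus is due to Brukhim et al. (2022), and Cohen et al. (2025a) build menus by multiplicative weights. We also use experts that may abstain (Freund et al., 1997), online prediction on a known pool of instances (Kakade & Kalai, 2005), and online-to-batch conversion (Littlestone, 1989). An analogous doubly logarithmic bound for simplicial complexes appears in Constantinescu et al. (2019). In the lower bounds, labels that name the target come from Daniely & Shalev-Shwartz (2014). We spread the name over several labels, in the spirit of information dispersal (Rabin, 1989). The term $\log(n/d)$ comes from a Fano argument of the kind used by Massart & Nédélec (2006).

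## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $\mathcal X$ be the instance space, taken countable to avoid measurability questions. Let $\mathcal H$ be a class of maps from $\mathcal X$ to subsets of $[c]=\{1,\dots,c\}$. For a distribution $D$ and a target $h^*\in\mathcal H$, put
$$R(h)=\mathbb E_{x\sim D}|h(x)\triangle h^*(x)|,\qquad R_{\rm ham}(h)=R(h)/c,\qquad R_{\rm sub}(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)].$$
The last two are the Hamming risk and the subset risk. Clearly $R_{\rm sub}\le R$.

Instances $x_1,\dots,x_t$ are *shattered* if one can fix two distinct values at each $x_i$ so that $\mathcal H$ realizes all $2^t$ combinations. Here a value is a whole label set. The *Natarajan dimension* $d_{\mathcal H}$ is the largest such $t$. We use the following counting bound.

**Lemma 3.1** (Haussler & Long, 1995). *A subset of $[A]^m$ of Natarajan dimension at most $d$ has at most $\sum_{t\le d}\binom mt\binom A2^t$ elements. For $m\ge d\ge1$, this is at most $(em/d)^dA^{2d}$.*

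Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

### 3.2. Single-Positive Multi-Label Learning

The learner receives $n$ independent pairs $(x,\gamma)$ with $x\sim D$ and $\gamma\sim q(\cdot\mid x)$. The annotator $q(\cdot\mid x)$ is a distribution on $h^*(x)$ satisfying
$$q(j\mid x)\ge\tau\qquad\text{for all }j\in h^*(x).\tag{1}$$
It is otherwise arbitrary and unknown. By (1), every label set has at most
$$k=\min\{c,\lfloor1/\tau\rfloor\}$$
elements. An annotator who chooses uniformly from at most $k$ relevant labels satisfies (1) with $\tau=1/k$.

The minimax Hamming risk is
$$\mathfrak M_{\rm ham}(\mathcal H,n)=\inf_{\hat h}\ \sup_{D,h^*,q}\ \mathbb E\,R_{\rm ham}(\hat h),$$
and $\mathfrak M_{\rm sub}$ is defined in the same way. Learners may be randomized and may predict outside $\mathcal H$.

Theorem 4.2 of Liu et al. (2023) concerns empirical risk minimization (ERM) on pseudo-labels. Its leading term corresponds to $R\lesssim dc\log c/(\tau n)$. That statement needs some restriction on the pseudo-labels. If $\mathcal H$ consists of the constants $\{1\}$ and $\{1,2\}$, the target is $\{1\}$, and all pseudo-labels are positive, then ERM always returns the wrong hypothesis. We adopt their model but do not use that theorem.

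## 4. Minimax Rates for SPMLL

Throughout this section, $c\ge8$, $e^{-c}\le\tau\le1/2$ and $n\ge d\ge1$. For $\tau>1/2$ every instance has exactly one label, so nothing is missing.

### 4.1. Hamming Loss

**Theorem 4.1.**
$$\sup_{d_{\mathcal H}\le d}\mathfrak M_{\rm ham}(\mathcal H,n)\ \asymp\ \frac1c\min\left\{k,\ \frac d{\tau n}\left(k\log\log\frac{16c}k+\log\frac{en}d\right)\right\}.$$

See Appendix A.1 for the proof. The double logarithm has a simple source. A label set can hold about $k\log(c/k)$ bits that identify the target. Each batch of $1/\tau$ annotations exposes a constant fraction of the bits still hidden. A new label carries about $\log(c/k)$ bits and is predictable only when all of them are known, which takes about $\log\log(c/k)$ batches. The upper bound shows that no class is harder than this.

### 4.2. Subset Loss and the Price of a Single Label

In the example above, one factor $k\approx1/\tau$ arises because each mistake involves $k$ labels. One might expect this factor to disappear under subset loss, or when label sets are small. It does not.

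**Theorem 4.2.** *There is an absolute constant $C$ such that, if $\log c\ge C\log^3(1/\tau)$, then*
$$\sup_{d_{\mathcal H}\le d}\mathfrak M_{\rm sub}(\mathcal H,n)\ \asymp\ \min\left\{1,\ \frac d{\tau n}\left(\frac{\log\log c}\tau+\log\frac{en}d\right)\right\}.$$
*The lower bound is attained by classes of dimension $d$ that, for every $n'$, can be learned from $n'$ fully labeled examples with expected subset risk at most $d/n'$. If $\log c\ge C\tau^{-4}$, these classes can be chosen with at most four labels per instance.*

See Appendix A.2 for the proof. The second factor $1/\tau$ now comes from a biased annotator. A label that is always relevant but rarely reported looks like a label that is relevant on an $O(\tau)$ fraction of instances and often reported there. The evidence separating the two cases lies on those rare instances, and is itself reported at rate $\tau$.

Let $n_{\rm SP}(\mathcal H,\epsilon)$ be the least $n$ with $\mathfrak M_{\rm sub}(\mathcal H,n)\le\epsilon$. Define $n_{\rm full}(\mathcal H,\epsilon)$ likewise for examples $(x,h^*(x))$, over all $D$ and $h^*\in\mathcal H$.

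**Corollary 4.3.** *Let $\log c\ge C\log^3(1/\tau)$ and $d\ge2$, and let $\epsilon$ be below a sufficiently small absolute constant. Then*
$$\sup_{d_{\mathcal H}=d}\ \frac{n_{\rm SP}(\mathcal H,\epsilon)}{n_{\rm full}(\mathcal H,\epsilon)}\ \asymp\ \frac{\log\log c}{\tau^2}+\frac{\log(1/\epsilon)}\tau.$$

See Appendix A.3 for the proof.

### 4.3. ERM on Pseudo-Labels

A learner that pseudo-labels its sample and then runs ERM outputs a member of $\mathcal H$. An adaptation of the construction of Daniely & Shalev-Shwartz (2014) shows that this is suboptimal.

**Proposition 4.4.** *If $c\ge1/\tau$, there is a class of dimension at most $d$ on which every learner with outputs in $\mathcal H$ has worst-case expected Hamming risk*
$$\gtrsim\ \frac1c\min\left\{k,\ \frac{dk\log(2c/k)}{\tau n}\right\}.$$

See Appendix A.4 for the proof.

## 5. The SPLICE Approach

SPLICE keeps a *menu* of candidate label sets at each instance. One round takes the square root of the bound on the menu size and loses the true set at only about $d/\tau$ instances. About $\log\log(16c/k)$ rounds suffice.

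There are two obstacles. First, the learner cannot see where the true set has been lost. We handle this with experts that abstain on a random half of the instances, so each lost instance costs one bit. Second, splitting the sample among the rounds would square the factor $\log\log c$. We show that some assignment of annotations to rounds avoids this loss, and we average over all assignments. Only annotations that contradict the current pseudo-labels need to be assigned, which keeps the cost of averaging small.

**Ensembles.** Fix instances $x_1,\dots,x_m$ with $m\ge d$, and put $\Lambda=\log(em/d)$. Let $\mathcal Y$ be the family of subsets of $[c]$ of size at most $k$. An *expert* on a pool $U\subseteq[m]$ is a vector $g\in(\mathcal Y\cup\{\star\})^U$. It is *awake* at $i$ if $g_i\ne\star$. An *ensemble* gives the experts nonnegative weights of total at most one.

Let $M_i\subseteq\mathcal Y$ be menus with $|M_i|\le e^{2\theta}$. The ensemble $\mu(U,M,\theta)$ gives weight
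$$2^{-|U|}e^{-d(4\theta+\Lambda)}\tag{2}$$
to each $g$ for which some $h\in\mathcal H$ satisfies $g_i=h(x_i)\in M_i$ wherever $g$ is awake. All other experts get weight zero. Applying Lemma 3.1 to each of the $2^{|U|}$ awake sets shows that the total weight is at most one.

**Passes.** A *pass* visits $U$ in increasing order. At $i$, let $p_i(j)$ be the weighted fraction of awake experts with $j\in g_i$, or zero if the awake weight is zero. Thus $\sum_jp_i(j)\le k$. The pass produces an output at $i$, and then multiplies the weight of each awake expert by a factor $r_i(g_i)$. There are two kinds of pass.

A *menu pass* has a threshold $\theta\ge3k$ and pseudo-label sets $B_i$ with $|B_i|\le2k$. It outputs
$$M_i=\Big\{Y\in\mathcal Y:\ \sum_{j\in Y\setminus B_i}\log\frac1{p_i(j)}\le\theta\Big\}.\tag{3}$$
It may then *use* the annotation $\gamma_i$, which means taking $r_i(Y)=\mathbf 1[\gamma_i\in Y]/p_i(\gamma_i)$. If it does not, or if $p_i(\gamma_i)=0$, then $r_i\equiv1$.

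Since $\sum_{Z\subseteq[c]}\prod_{j\in Z}p_i(j)\le e^k$, there are at most $e^{k+\theta}$ possible sets $Y\setminus B_i$ in (3). Hence
$$|M_i|\le2^{2k}e^{k+\theta}\le e^{2\theta}.\tag{4}$$

A *prediction pass* outputs $Z_i=\{j:p_i(j)\ge1/2\}$, which has at most $2k$ elements. It takes $r_i=1+\xi_i/4$, where
$$\xi_i(Y)=\sum_j\big(\mathbf 1[j\in Y]-p_i(j)\big)\big(\mathbf 1[\gamma_i=j]-\tau/2\big).\tag{5}$$
Here $|\xi_i|\le1+k\tau/2\le3/2$, so weights stay nonnegative.

In both kinds of pass, $r_i$ has weighted average one over the awake experts. The total weight is therefore preserved.

**Parameters.** Put
$$T=\left\lceil\log_2\log\frac{16c}k\right\rceil,\qquad\theta_t=2^{T-t}\Big(\frac3\tau+\Lambda\Big),\qquad\theta'=\theta_T+\frac{3000\log(T+1)}\tau.$$
Note that $|\mathcal Y|\le(ec/k)^k\le e^{2\theta_0}$.

---

**Algorithm 1** SPLICE

**Input:** $n$ single-positive examples, $\mathcal H$, $d$ and $\tau$.

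Set $B^0\equiv\emptyset$. For $s=1,2,\dots$, as long as $2^{s+1}d\le n$, define the classifier $B^s$ as follows.

Let $m=2^sd$. Choose $i^*\in[m]$ uniformly and put it in $I_3$. Put every other index independently in $I_1,I_2,I_3$ with probabilities $\frac12,\frac14,\frac14$, and give it a fresh training example.

To evaluate $B^s(x)$, set $x_{i^*}=x$, $B_i=B^{s-1}(x_i)$ and $S=\{i\in I_1:\gamma_i\notin B_i\}$. Then:

1. **Refine.** For every *schedule* $\pi:S\to\{0,\dots,T\}$, start from the menus $M^{0,\pi}_i=\mathcal Y$. For $t=1,\dots,T$, obtain $M^{t,\pi}$ by a menu pass from $\mu([m],M^{t-1,\pi},\theta_{t-1})$ with threshold $\theta_t$. This pass uses $\gamma_i$ exactly when $i\in S$ and $\pi(i)=t$.
2. **Merge.** Let $\bar\mu$ be the average of $\mu(I_2\cup I_3,M^{T,\pi},\theta_T)$ over all schedules. Obtain $M'$ by a menu pass from $\bar\mu$ with threshold $\theta'$. This pass uses $\gamma_i$ exactly when $i\in I_2$ and $\gamma_i\notin B_i$.
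3. **Predict.** Run a prediction pass from $\mu(I_3,M',\theta')$ until it outputs $Z_{i^*}$. Set $B^s(x)=Z_{i^*}$.

If $c<1/\tau$, skip Steps 1 and 2 and take $M'_i=\mathcal Y$ and $\theta'=c$.

**Output:** the last classifier $B^s$.

---

**Theorem 5.1.** *Let $0<\tau\le1/2$, $n\ge d\ge1$ and $d_{\mathcal H}\le d$. For every $D$, every $h^*\in\mathcal H$ and every annotator satisfying (1), the output $\hat h$ of SPLICE satisfies*
$$\mathbb E\,R(\hat h)\ \lesssim\ \frac d{\tau n}\left(k\log\log\frac{16c}k+\log\frac{en}d\right).$$

See Appendix A.5 for the proof.

A label-wise majority of $O(\log(1/\delta))$ runs on independent samples satisfies the same bound with probability $1-\delta$. Indeed, with that probability, three quarters of the runs have risk at most ten times the mean. Every error of the majority is shared by at least a third of those runs.

## 6. Conclusion

We determined the minimax Hamming risk of SPMLL under the minimum sampling probability condition. For large label sets we also determined the minimax subset risk and the worst-case cost relative to full annotation. The vocabulary size matters only through $\log\log c$, while rarely reported labels cost $1/\tau^2$. We leave open the exact subset risk when $\log c<C\log^3(1/\tau)$, and whether the rate can be attained without knowing $\tau$.

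## References

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. In *FOCS*, 2022.

Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S., and Zhang, Q. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025a.

Cohen, L., Mansour, Y., Moran, S., and Shao, H. Probably approximately precision and recall learning. In *NeurIPS*, 2025b.

Cole, E., Mac Aodha, O., Lorieul, T., Perona, P., Morris, D., and Jojic, N. Multi-label learning from single positive labels. In *CVPR*, 2021.

Constantinescu, A., Kahle, T., and Varbaro, M. Linear syzygies, hyperbolic Coxeter groups and regularity. *Compositio Mathematica*, 155, 2019.

Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.

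Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. In *COLT*, 2014.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. Using and combining predictors that specialize. In *STOC*, 1997.

Hanneke, S., Mansouri, F., Pour, A. F., Shaeiri, A., and Wang, K. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

Haussler, D. and Long, P. M. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 71, 1995.

Kakade, S. and Kalai, A. From batch to transductive online learning. In *NeurIPS*, 2005.

Littlestone, N. From on-line to batch learning. In *COLT*, 1989.

Liu, B., Xu, N., Lv, J., and Geng, X. Revisiting pseudo-label for single-positive multi-label learning. In *ICML*, 2023.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

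Rabin, M. O. Efficient dispersal of information for security, load balancing, and fault tolerance. *Journal of the ACM*, 36, 1989.

Xu, N., Qiao, C., Lv, J., Geng, X., and Zhang, M.-L. One positive label is sufficient: Single-positive multi-label learning with label enhancement. In *NeurIPS*, 2022.

Zhou, D., Chen, P., Wang, Q., Chen, G., and Heng, P. Acknowledging the unknown for multi-label learning with single positive labels. In *ECCV*, 2022.

## A. Appendix

### A.1. Proof of Theorem 4.1

The upper bound follows from Theorem 5.1 and from $R(\emptyset)\le k$. The lower bounds use two devices. We name labels freely and check that at most $c$ are used.

**Blocks.** Start from a *base class* $\{h_s\}$ of Natarajan dimension one, with a distribution and annotators on its domain. Take $d$ disjoint copies of the domain, called blocks, each with its own parameter $s$. Add one instance with a fixed singleton label set. The resulting class has dimension $d$, because a shattered set contains at most one instance from each block.

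Give each block mass $p\le1/d$, and give the rest to the extra instance. Draw the $d$ parameters independently and uniformly. It suffices to bound the risk averaged over this draw. When studying one block, we condition on the parameters of the others.

**Shares.** Let $\kappa\ge2$ and $L\ge1$. For a *secret* $s\in\{0,1\}^{[L]\times\mathbb Z_\kappa}$ and a *shift* $z\in\mathbb Z_\kappa^L$, define
$$\mathrm{Sh}(s,z)=\big\{(j,\ s_{1,z_1+j},\dots,s_{L,z_L+j}):\ j\in\mathbb Z_\kappa\big\}.$$
Its $\kappa$ elements are called *shares*, and $j$ is the index of a share. There are $\kappa2^L$ possible shares. Given $z$, the set $\mathrm{Sh}(s,z)$ determines $s$.

Suppose $u$ shares are observed, with independent uniform shifts that are also independent of the indices. Each share exposes one uniform position in each row of $s$. The sets of hidden positions in different rows are then independent, and each position stays hidden with probability
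$$(1-1/\kappa)^u\ge4^{-u/\kappa}.\tag{6}$$
The hidden bits remain uniform given the observations.

**Lemma A.1.** *For some class of dimension $d$, every learner has average risks*
$$\mathbb ER_{\rm sub}\gtrsim\alpha\quad\text{and}\quad\mathbb ER\gtrsim k\alpha,\qquad\text{where }\alpha=\min\Big\{1,\frac{d\log\log(16c/k)}{\tau n}\Big\}.$$

*Proof.* The base instance is a uniform shift $z$. There are two cases.

- If $k\ge8$, take $\kappa=\lfloor k/4\rfloor$, $L=\lfloor\log_2(2c/k)\rfloor$ and $h_s(z)=\{0\}\cup\mathrm{Sh}(s,z)$. Report each share with probability $\tau_0=\tau$, and report $0$ otherwise.
- If $k<8$, then $\tau>1/8$. Take $\kappa=2$, $L=\lfloor\log_2(c/2)\rfloor$ and $h_s(z)=\mathrm{Sh}(s,z)$. Report each share with probability $\tau_0=1/2$.

In both cases at most $c$ labels are used and (1) holds. Also $\kappa\asymp k$, $\tau_0\asymp\tau$ and $\log_4(4L)\asymp\log\log(16c/k)$. A single value $h_s(z)$ determines $s$, so the base class has dimension one.

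Take $p=\min\{1/d,\ \log_4(4L)/(2n\tau_0)\}$. The number $u$ of shares observed in a block has mean $np\kappa\tau_0$. By Markov's inequality, $u\le\kappa\log_4(4L)$ with probability at least $1/2$. On this event, (6) shows that a given share of a test instance contains a hidden bit with probability at least
$$1-\Big(1-\frac1{4L}\Big)^L>\frac15.$$

When the share contains a hidden bit, each of its possible values $v$ has posterior probability $\pi_v\le1/2$. The expected number of errors among labels with that index is then at least $\sum_v\min\{\pi_v,1-\pi_v\}=1$. The predicted set is also wrong with probability at least $1/2$. Hence $\mathbb ER\ge dp\kappa/10$ and $\mathbb ER_{\rm sub}\ge dp/20$. ∎

**Lemma A.2.** *If $v=\tau n/d\ge e$, then for some class of dimension $d$ on two labels, every learner has average risks $\mathbb ER\ge\mathbb ER_{\rm sub}\gtrsim(\log v)/v$.*

*Proof.* Let $N=\lceil16v/\log v\rceil$, so that $N\ge16\sqrt v$. The base instance is uniform on $[N]$. For $s\in[N]$, let $h_s(s)=\{0\}$ and $h_s(x)=\{0,1\}$ for $x\ne s$. This class has dimension one. Where label $1$ is relevant, report it with probability $\tau$. Take $p=1/d$.

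Compare the law of the sample with the law in which the whole block has label set $\{0,1\}$. The Kullback–Leibler divergence from that law is
$$\frac n{dN}\log\frac1{1-\tau}\le\frac{2v}N\le\frac14\log N.$$
This bounds the mutual information between $s$ and the sample. By Fano's inequality, $s$ is identified with probability at most $1/4+\log2/\log N\le1/2$. A classifier that is correct on the whole block identifies $s$. Summing over the blocks gives $\mathbb ER_{\rm sub}\ge1/(2N)$. ∎

To finish, write $\log(en/d)=\log(e/\tau)+\log v$. Since $\tau\ge e^{-c}$, we have $\log(e/\tau)\le2k$. If $v<e$, the theorem therefore follows from Lemma A.1. Otherwise it follows by taking the larger of the bounds in Lemmas A.1 and A.2. ∎

### A.2. Proof of Theorem 4.2

The upper bound follows from Theorem 5.1 and $R_{\rm sub}\le\min\{1,R\}$. The lower bound needs a third construction.

**Lemma A.3.** *There is an absolute constant $C_0$ with the following property. Let $\tau\le1/16$, $2\le\kappa\le1/(4\tau)$, $2+\kappa2^L\le c$, and*
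$$L\ge C_0\Big(\frac{\log(1/\tau)}{\kappa\tau}\Big)^3.\tag{7}$$
*Then for some class of dimension $d$ with at most $\kappa+2$ labels per instance, every learner has average risk*
$$\mathbb ER_{\rm sub}\gtrsim\min\Big\{1,\frac{d\log L}{\tau^2n}\Big\}.$$

*Proof.* **The class.** Let $\beta=4\tau\le1/4$, and let $b(s)$ be the parity of all bits of the secret $s$. A base instance is a pair $(z,w)$. The shift $z$ is uniform. Independently, the *mask* $w$ assigns an independent Bernoulli$(\beta)$ bit $w(s)$ to every possible secret. Define
$$h_s(z,w)=\begin{cases}\{0,1\}\cup\mathrm{Sh}(s,z),&w(s)=1,\\ \{0\},&w(s)=0,\ b(s)=0,\\ \{0,1\},&w(s)=0,\ b(s)=1.\end{cases}$$
A value containing shares determines $s$, so it cannot take part in shattering two instances. No hypothesis takes both of the other two values. Thus the base class has dimension one.

**The annotator.** The *type* of a report is the label $0$, the label $1$, or the index of the reported share; the last kind is kept distinct from the first two. Its distribution $\pi_{b,e}$, where $b=b(s)$ and $e=w(s)$, is as follows.

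| | label $1$ | each share | label $0$ |
|---|---|---|---|
| $b=0,\ e=0$ | $0$ | $0$ | $1$ |
| $b=1,\ e=0$ | $\tau$ | $0$ | $1-\tau$ |
| $b=0,\ e=1$ | $1/2-\tau$ | $\tau$ | remainder |
| $b=1,\ e=1$ | $1/4$ | $\tau$ | remainder |

Each remainder is at least $1/4$, so (1) holds. The mixture $\bar\pi=(1-\beta)\pi_{b,0}+\beta\pi_{b,1}$ is the same for both $b$. It gives $2\tau-4\tau^2$ to label $1$, gives $4\tau^2$ to each share index, and gives at least $1-\beta$ to label $0$.

**The posterior.** Fix a block. Let $\mathcal O$ be the sample with the masks of that block's examples removed. The types $t_i$ and shifts $z_i$ in the block are independent, and their law does not depend on $s$. So, given $\mathcal O$, the secret is uniform among the $2^V$ secrets that agree with the exposed bits, where $V$ is the number of hidden bits.

Let $\nu$ be the law under which all bits of the removed masks are independent Bernoulli$(\beta)$. Given $\mathcal O$ and $s$, the masks have density
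$$f_s=\prod_i\frac{\pi_{b(s),w_i(s)}(t_i)}{\bar\pi(t_i)}$$
with respect to $\nu$. Under $\nu$, the variables $f_s$ have mean one. They are also independent, because they depend on disjoint bits of the masks.

Each factor of $f_s$ is at most $1/\beta$, and at most $1/(1-\beta)$ when the report is label $0$. Let $\Gamma\ge1$ be the product of these bounds. Then $\Gamma$ is determined by $\mathcal O$, and $\mathbb E_\nu f_s^2\le\Gamma$.

Suppose that $2^V\ge8\Gamma$. Then $b(s)$ is uniform given $\mathcal O$. Given either parity, the density of the masks is an average of $2^{V-1}$ of the $f_s$. Its variance under $\nu$ is at most $2^{1-V}\Gamma\le1/4$. By Cauchy–Schwarz, each of the two conditional laws is within total variation distance $1/4$ of $\nu$. They are thus within $1/2$ of each other, and every guess of $b(s)$ fails with probability at least $1/4$.

**The event $2^V\ge8\Gamma$.** Take $p=\min\{1/d,\ \log_4L/(64n\tau^2)\}$. With $u$ the number of shares observed in the block,
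$$\mathbb Eu=4np\kappa\tau^2\le\frac\kappa{16}\log_4L,$$
$$\mathbb E\log\Gamma\le np\Big(\beta\log\frac1\beta+\log\frac1{1-\beta}\Big)\le8np\tau\log\frac1\tau.$$
By Markov's inequality, each of the events
$$u\le\frac\kappa2\log_4L,\qquad\log\Gamma\le\frac{\log(1/\tau)}\tau\log_4L$$
has probability at least $7/8$.

Condition on a value $u\le\frac\kappa2\log_4L$. Then $V$ is a sum of $L$ independent variables in $[0,\kappa]$, and (6) gives $\mathbb EV\ge\kappa\sqrt L$. Also $\operatorname{Var}V\le\kappa\,\mathbb EV$. By Chebyshev's inequality, $V\ge\kappa\sqrt L/2$ except with probability $4/\sqrt L$. Since (7) implies $L\ge C_0$, this probability is at most $1/8$ for large $C_0$.

So, using (7) again, with probability at least $5/8$ we have
$$V\ge\frac{\kappa\sqrt L}2\quad\text{and}\quad\log\Gamma\le\kappa\,C_0^{-1/3}L^{1/3}\log_4L.$$
For large $C_0$, these two inequalities imply $2^V\ge8\Gamma$.

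**From guessing to risk.** Guess $b(s)=0$ exactly when the learned classifier equals $\{0\}$ on more than half of the block's mass. Since $\beta\le1/4$, this guess is correct whenever the subset error conditional on the block is below $1/4$. Hence $\mathbb ER_{\rm sub}\ge dp\cdot\frac58\cdot\frac14\cdot\frac14$. ∎

**Choice of parameters.** If $\tau\le1/16$, take $L=\lfloor\log_2(c\tau)\rfloor$. Then $L\asymp\log c$ and $2+\kappa2^L\le2+c/4\le c$. For large $C$, condition (7) holds in each of the following cases:

- $\kappa=\lfloor1/(4\tau)\rfloor$ and $\log c\ge C\log^3(1/\tau)$;
- $\kappa=2$ and $\log c\ge C\tau^{-4}$.

If $\tau>1/16$, use Lemma A.1 instead. Its label sets then have at most four elements.

In every case we obtain a lower bound of order $\min\{1,d\log\log c/(\tau^2n)\}$. Since $\log(e/\tau)\le1/\tau$, Lemma A.2 supplies the remaining term, as in Appendix A.1.

**Learning from full labels.** In all three base classes, an example is of one of two recognizable kinds. A *revealing* example determines $s$. These are the examples with shares, or with label set $\{0\}$ in Lemma A.2. All other examples of the block have one common label set.

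On each block, predict $h_s$ if a revealing example was seen. Otherwise predict the common label set, if it was seen. An error requires that no training example has the same block and kind as the test instance. There are at most $2d$ such cells, and a cell of mass $\rho$ contributes at most $\rho(1-\rho)^{n'}\le1/(en')$. The expected subset risk is therefore at most $d/n'$. ∎

### A.3. Proof of Corollary 4.3

Let $\Phi=\tau^{-1}\log\log c+\log(1/\epsilon)$.

At $n=\lceil C_1d\Phi/(\tau\epsilon)\rceil$ we have $\log(en/d)\lesssim\Phi\log C_1$. For a large constant $C_1$, Theorem 4.2 thus gives $n_{\rm SP}\lesssim d\Phi/(\tau\epsilon)$ for every class of dimension $d$.

Every such class also has $n_{\rm full}\gtrsim d/\epsilon$, by the following standard argument. For $n\ge d$, give mass $1/(2n)$ to each of $d-1$ instances of a shattered set, and the remaining mass to the last one. Choose the target uniformly among the $2^d$ patterns. Each light instance is unseen with probability at least $1/2$, and is then mispredicted with probability at least $1/2$. The risk is therefore at least $(d-1)/(8n)$. By monotonicity it is at least $1/16$ for $n<d$. This proves the upper bound on the ratio.

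For the lower bound, take $n=\lfloor c_1d\Phi/(\tau\epsilon)\rfloor$ with a small constant $c_1$. For small $\epsilon$ we have $n/d\ge\epsilon^{-1/2}$, so $\log(en/d)\ge\frac12\log(1/\epsilon)$. Theorem 4.2 then gives a class of dimension $d$ with $\mathfrak M_{\rm sub}(\mathcal H,n)>\epsilon$ and $n_{\rm full}\le\lceil d/\epsilon\rceil$. ∎

### A.4. Proof of Proposition 4.4

Take $\kappa$ and $L$ as in Lemma A.1, and fix any label $j_0$. A base instance is a pair $(\iota,b)$, where $\iota$ is one of the $\kappa L$ bit positions and $b\in\{0,1\}$. Let $h_s(\iota,b)=\{j_0\}$ if $b=s_\iota$, and $h_s(\iota,b)=\mathrm{Sh}(s,0)$ otherwise. Every value other than $\{j_0\}$ determines $s$, so the base class has dimension one.

Here the base distribution depends on $s$: it is uniform on the pairs $(\iota,s_\iota)$. Take $p=\min\{1/d,\kappa L/(2n)\}$. Each position is unseen with probability at least $1/2$. At an unseen position, the output $h_{\hat s}$ has $\hat s_\iota\ne s_\iota$ with probability $1/2$, and it then gets at least $\kappa-1\ge\kappa/2$ labels wrong. Thus $\mathbb ER\ge dp\kappa/8$. The claim follows from $\kappa\asymp k\asymp1/\tau$ and $L\asymp\log(2c/k)$. ∎

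### A.5. Proof of Theorem 5.1

Write $y_i=h^*(x_i)$. For $W\subseteq U$, let $y^W$ be the expert equal to $y_i$ on $W$ and to $\star$ elsewhere. For $J\subseteq U$, call an ensemble *$(J,a)$-good* if every $y^W$ with $W\subseteq U\setminus J$ has weight at least $2^{-|U|}e^{-a}$.

By (2), if $y_i\in M_i$ for all $i\in U\setminus J$, then $\mu(U,M,\theta)$ is $(J,d(4\theta+\Lambda))$-good.

**Lemma A.4.** *Every pass from a $(J,a)$-good ensemble satisfies*
$$\sum_{i\in U\setminus J}\log\frac{1+r_i(y_i)}2\le a+|J|.$$

*Proof.* The total weight at the end is at most one. Counting only the experts $y^W$ gives
$$1\ge2^{-|U|}e^{-a}\sum_{W\subseteq U\setminus J}\ \prod_{i\in W}r_i(y_i)=2^{-|J|}e^{-a}\prod_{i\in U\setminus J}\frac{1+r_i(y_i)}2.\qquad∎$$

In the next two lemmas, the instances, the pool, the initial ensemble, $J$ and $a$ are fixed. The lemmas will be applied conditionally.

**Lemma A.5.** *Consider a menu pass with threshold $\theta$ from a $(J,a)$-good ensemble. Call $i$ a miss if $i\notin J$ and $y_i\notin M_i$. Suppose that at each miss, conditionally on the past, each $j\in y_i\setminus B_i$ is the annotation used with probability at least $\tau/2$. Then the expected number of misses is at most $4(a+|J|)/(\tau\theta)$.*

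*Proof.* Let $i\notin J$. The expert $y^{\{i\}}$ still has its initial positive weight when $i$ is visited, so $p_i(j)>0$ for all $j\in y_i$.

If $\gamma_i$ is not used, the term for $i$ in Lemma A.4 is zero. If it is used, the term is
$$\log\frac{1+1/p_i(\gamma_i)}2\ge\frac12\log\frac1{p_i(\gamma_i)}\ge0.$$
Whether $i$ is a miss is determined before the update at $i$. At a miss, (3) shows that the conditional expectation of the term is at least
$$\frac\tau4\sum_{j\in y_i\setminus B_i}\log\frac1{p_i(j)}>\frac{\tau\theta}4.$$
Taking expectations in Lemma A.4 proves the claim. ∎

For a set $Z$ and a classifier $B$, define
$$\ell(Z,x)=q\big(h^*(x)\setminus Z\mid x\big)+\tau\,|Z\setminus h^*(x)|,\qquad\mathcal L(B)=\mathbb E_x\,\ell(B(x),x).$$
By (1),
$$\mathcal L(B)\ge\tau R(B)\qquad\text{and}\qquad\mathcal L(B)\ge\Pr[\gamma\notin B(x)].\tag{8}$$
Also $\ell(Z,x)\le3$ whenever $|Z|\le2k$.

**Lemma A.6.** *A prediction pass from a $(J,a)$-good ensemble, with independent annotations $\gamma_i\sim q(\cdot\mid x_i)$, satisfies*
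$$\mathbb E\sum_{i\in U}\ell(Z_i,x_i)\le80a+83|J|.$$

*Proof.* Fix $i\notin J$ and condition on the past. By (5), $\xi:=\xi_i(y_i)=u-v+w$, where
$$u=1-p_i(\gamma_i),\qquad v=\frac\tau2\sum_{j\in y_i}(1-p_i(j)),\qquad w=\frac\tau2\sum_{j\notin y_i}p_i(j).$$
Only $u$ is random. By (1), its mean $\bar u$ is at least $2v$.

Since $|\xi|\le3/2$, we have $\xi^2\le\frac32(u+v+w)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbb E\log\frac{1+r_i(y_i)}2=\mathbb E\log\Big(1+\frac\xi8\Big)\ge\frac18\Big(\frac{\bar u}2+w\Big)-\frac3{128}\Big(\frac{3\bar u}2+w\Big)\ge\frac{2\bar u+4w}{80}.$$
Thresholding $p_i$ at $1/2$ gives $\ell(Z_i,x_i)\le2\bar u+4w$. By Lemma A.4, the indices outside $J$ therefore contribute at most $80(a+|J|)$ in expectation. Those in $J$ contribute at most $3|J|$. ∎

**Lemma A.7.** *Let $\Psi(m)=d\big(kT+\log(em/d)\big)$. There is an absolute constant $C_2$ such that at stage $s$, with $m=2^sd$,*
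$$\mathbb E\big[\mathcal L(B^s)\mid B^{s-1}\big]\le\frac{C_2\Psi(m)}m+\frac14\mathcal L(B^{s-1}).$$

*Proof.* Fix $B=B^{s-1}$. Consider the experiment in which all $m$ indices carry independent examples, all are assigned independently to $I_1,I_2,I_3$, and the prediction pass runs to the end. Put
$$\Sigma=\sum_{i\in I_3}\ell(Z_i,x_i).$$
For $i\in I_3$, the output $Z_i$ does not depend on $\gamma_i$. Conditioning this experiment on $i^*\in I_3$, for an independent uniform $i^*$, reproduces Algorithm 1 with a test instance drawn from $D$. Hence
$$\mathbb E\,\mathcal L(B^s)=\frac4m\,\mathbb E\Sigma.\tag{9}$$

If $c<1/\tau$, then $k=c$. Lemma A.6 with $J=\emptyset$ gives $\mathbb E\Sigma\le80d(4c+\Lambda)$, which suffices. So assume $c\ge1/\tau$, in which case $k\ge1/(2\tau)$. Condition on $x_1,\dots,x_m$. The pairs
$$\omega_i=(\text{the part containing }i,\ \gamma_i)$$
are then independent.

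*Step 1: a good schedule exists.* For the analysis, define a reference run that knows $y$. Start with $J_0=\emptyset$ and $M^0_i=\mathcal Y$. In round $t$, run the menu pass from $\mu([m],M^{t-1},\theta_{t-1})$ with threshold $\theta_t$, producing $M^t$.

The run inspects $\omega_i$ only when $i$ is a miss, that is, when $i\notin J_{t-1}$ and $y_i\notin M^t_i$. It then uses $\gamma_i$ if $i\in S$. Let $J_t$ be $J_{t-1}$ together with the misses of round $t$.

An index is a miss at most once over all rounds. This has two consequences.

- The reference run coincides with the run of some schedule $\pi^*$. This schedule sends each used index to its round and every other index of $S$ to $0$.
- At a miss, $\omega_i$ has not been inspected before. So each $j\in y_i\setminus B_i$ is used with conditional probability $q(j\mid x_i)/2\ge\tau/2$.

By construction $y_i\in M^t_i$ for $i\notin J_t$, and $|M^t_i|\le e^{2\theta_t}$ by (4). Since $4\theta_{t-1}+\Lambda\le9\theta_t$, the ensemble of round $t$ is $(J_{t-1},9d\theta_t)$-good. Apply Lemma A.5 conditionally on what earlier rounds inspected. This gives
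$$\mathbb E|J_t|\le\Big(1+\frac4{\tau\theta_t}\Big)\mathbb E|J_{t-1}|+\frac{36d}\tau.$$
Since $\sum_t4/(\tau\theta_t)\le8/3$ and $e^{8/3}<15$,
$$\mathbb E|J_T|\le\frac{540\,dT}\tau.\tag{10}$$

*Step 2: averaging over schedules.* Condition on $I_1$ and its annotations. These determine $S$, the reference run and $\bar\mu$. There are $(T+1)^{|S|}$ schedules, and $\pi^*$ is one of them. So $\bar\mu$ is $(J_T\setminus I_1,a')$-good with
$$a'=5d\theta_T+|S|\log(T+1).$$

Each index outside $I_1$ lies in $I_2$ independently with probability $1/2$, and its annotation still has law $q(\cdot\mid x_i)$. The pass inspects these only after it outputs $M'_i$. Lemma A.5 therefore bounds the expected number of misses by
$$\frac{4(a'+|J_T|)}{\tau\theta'}\le\frac{20d}\tau+\frac{|S|}{750}+\frac43|J_T|.$$

Let $J'$ consist of the indices of $I_3$ that lie in $J_T$ or are misses of this pass. By (10),
$$\mathbb E|J'|\le\frac{1280\,dT}\tau+\frac{\mathbb E|S|}{750}.$$

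*Step 3: prediction.* Condition on the partition and on the annotations outside $I_3$. These determine $M'$ and $J'$. The ensemble $\mu(I_3,M',\theta')$ is $(J',5d\theta')$-good, and the annotations in $I_3$ have not been used. By Lemma A.6,
$$\mathbb E\Sigma\le400\,d\theta'+83\,\mathbb E|J'|\le O(\Psi(m))+\frac{83}{750}\,\mathbb E|S|.$$

Now average over the instances. By (8), $\mathbb E|S|\le\frac m2\mathcal L(B)$. Substituting into (9), the coefficient of $\mathcal L(B)$ is $166/750<1/4$. ∎

*Proof of Theorem 5.1.* If $n<4d$, the output is the empty classifier. Its risk is at most $k\le1/\tau\le4d/(\tau n)$, as required.

Otherwise put $\rho_s=2^sd\,\mathbb E\,\mathcal L(B^s)$. Then $\rho_0=d$, and Lemma A.7 gives
$$\rho_s\le C_2\Psi(n)+\tfrac12\rho_{s-1}.$$
Hence $\rho_s\le2C_2\Psi(n)+d$ at every stage. The stages together use at most $n$ examples, and the last stage has $2^sd>n/4$. By (8),
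$$\mathbb E\,R(\hat h)\le\frac{4\big(2C_2\Psi(n)+d\big)}{\tau n}.$$
Since $T\asymp\log\log(16c/k)$, this is the stated bound. ∎
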